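# Tracy–Widom, Gaussian and cluster regimes for the susceptibility of the Sherrington–Kirkpatrick spin glass with power-law couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact susceptibility matrix $\chi=(\langle S_iS_j\rangle)$ of the zero-field Sherrington–Kirkpatrick model at fixed inverse temperature $\beta<1$. The couplings are symmetric, have unit variance, and have a power-law tail of exponent $\mu>2$. Put $k=\lfloor\mu/(\mu-2)\rfloor$. We prove that the smallest eigenvalue of $\chi^{-1}$ tends to $(1-\beta)^2$ if $\beta>1-1/k$. If $\beta\le1-1/k$ and $\mu/(\mu-2)$ is not an integer, it is set by clusters of $k$ spins and tends to $1/k-\beta^2/(k-1)$. For $\beta>1-1/k$ and a sufficiently smooth coupling density, we determine its fluctuations. They are Tracy–Widom of order $N^{-2/3}$ for $\mu>8/3$, Gaussian of order $N^{-\mu/4}$ for $\mu<8/3$, and an independent sum of the two for $\mu=8/3$. Under the same assumptions, these laws govern the temperature at which the largest susceptibility of a sample reaches a prescribed finite level.

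## I. Introduction

A finite disordered sample has no sharp transition. Its approach to order shows in the growth of the largest eigenvalue of its susceptibility matrix, which varies from sample to sample. Castellana and Zarinelli [1] studied this eigenvalue in the Gaussian Sherrington–Kirkpatrick (SK) model [2]. By a heuristic resummation of the Plefka expansion, they argued that it follows the Tracy–Widom law [3], as does an associated pseudo-critical temperature. They then asked whether, for power-law couplings, a threshold in the tail exponent $\mu$ separates different regimes of fluctuation.

Random matrix theory suggests an answer. The top eigenvalue of the coupling matrix is Tracy–Widom for $\mu>4$, while for $\mu<4$ it diverges and follows Fréchet statistics [4–6]. Ref. [1] proposed to carry this result over to the spin glass.

The exact susceptibility, however, is a nonlinear function of the couplings. For Gaussian couplings $x$ and $\beta<1$, its expected norm is bounded [7], and it lies within $o(1)$ in norm of $(1+\beta^2-\beta x/\sqrt N)^{-1}$ [8]. This is not accurate enough to give fluctuations. For $\mu<4$ the approximation fails altogether, since that matrix is not even positive. Recent work treats the free energy and overlap at criticality [9,10], and the free energy of the spherical model with heavy tails [11]. None of these results gives the spectrum of $\chi$ for power-law couplings.

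We answer the question of Ref. [1] at fixed temperature in the paramagnetic phase. There is a threshold, but it is $\mu=8/3$, and Fréchet statistics do not appear. A large coupling can only lock two spins together, so its effect saturates. Locked clusters dominate the susceptibility at high temperature. Close enough to the transition, a collective mode takes over for every $\mu>2$. The fluctuation results concern this second regime and assume a smooth density.

The value $8/3$ was found earlier by Bao, Lee and Xu [12] for the smallest eigenvalue of heavy-tailed sample covariance matrices. The mechanism there, and for sparse random graphs [13], is a Gaussian displacement of the spectral edge, and we use the same idea. The main difficulty specific to the spin glass comes from the loop corrections to $\chi$. They are much larger in norm than $N^{-2/3}$, and they depend on the same couplings as the leading term.

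## II. The model

The Gibbs measure on $S\in\{\pm1\}^N$ is proportional to $\exp(\sum_{i<j}J_{ij}S_iS_j)$, with $J_{ij}=\beta x_{ij}/\sqrt N$. The $x_{ij}$ are independent copies of a symmetric variable $x$ with

$$\mathbb Ex^2=1,\qquad \mathbb P(|x|>u)\sim\kappa u^{-\mu}\quad(u\to\infty),\qquad \mu>2,\ \kappa>0. \tag{1}$$

Let $\chi_{ij}=\langle S_iS_j\rangle$, and let $\lambda=1/\|\chi\|$ be the smallest eigenvalue of $\chi^{-1}$. The matrix $\chi^{-1}$ is the Hessian of the full Plefka free energy at zero magnetization. Set

$$k=\Big\lfloor\frac{\mu}{\mu-2}\Big\rfloor,\qquad\theta=1-\frac1k .$$

Thus $\theta=0$ for $\mu>4$, $\theta=1/2$ for $3<\mu\le4$, $\theta=2/3$ for $8/3<\mu\le3$, and so on.

**Theorem 1.** *Assume (1) and fix $0<\beta<1$.*

(a) *If $\beta>\theta$, then $\lambda\to(1-\beta)^2$ in probability.*

(b) *If $\beta\le\theta$ and $\mu/(\mu-2)$ is not an integer, then $\lambda\to\frac1k-\frac{\beta^2}{k-1}$ in probability.*

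For fluctuations we also assume:

**(S)** $x$ has a smooth positive density $\phi$, and $\mathbb E|\phi^{(n)}(x)/\phi(x)|^q<\infty$ for all $n,q\ge1$.

This holds for Student distributions and for any law convolved with a Gaussian. For $\mu\le8/3$ and $\beta>\theta$ define

$$\psi(t)=\frac{2\beta(1-\beta)t^2}{\beta^2-(1-\beta)^2t^2},\qquad v=\frac{\kappa\mu\beta^\mu}{2}\int_0^\infty\frac{\psi(\tanh u)^2}{u^{1+\mu}}\,du .$$

**Theorem 2.** *Assume (1) and (S), and fix $\theta<\beta<1$. There are deterministic $a_N\to(1-\beta)^2$ such that*

$$\begin{aligned}
N^{2/3}(a_N-\lambda)&\Rightarrow\beta\,\mathrm{TW}_1 &&\text{if }\mu>8/3,\\
N^{2/3}(a_N-\lambda)&\Rightarrow\beta\,\mathrm{TW}_1+\mathcal N(0,v)&&\text{if }\mu=8/3,\\
N^{\mu/4}(a_N-\lambda)&\Rightarrow\mathcal N(0,v)&&\text{if }2<\mu<8/3 .
\end{aligned}$$

*The two terms in the middle line are independent. For $\mu>10/3$ one may take $a_N=(1-\beta)^2$.*

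Here $\mathrm{TW}_1$ is the limit law of $N^{2/3}(\lambda_{\max}(G)-2)$ for a GOE matrix $G$ with off-diagonal variance $1/N$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The abbreviation w.h.p. means with probability tending to one, and $O_P,o_P$ denote orders in probability.

In Section III we analyze the Bethe approximation to $\chi^{-1}$. In Section IV we show that the remaining terms do not move its edge, which proves both theorems. Section V treats the pseudo-critical temperature, and Section VI discusses the results. Auxiliary estimates are proved in the Appendices.

## III. Finite-size analysis of the susceptibility in the Bethe approximation

For a bond $e=\{i,j\}$, put $t_e=\tanh J_e$. Let $\Pi_e$ be the projection on coordinates $i,j$, and let $E_e$ have ones at $(i,j),(j,i)$ and zeros elsewhere. The Bethe Hessian [14] is

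$$H(J)=I+\sum_eh_e,\qquad h_e=\frac{t_e^2\Pi_e-t_eE_e}{1-t_e^2}=\sinh^2\!J_e\,\Pi_e-\tfrac12\sinh 2J_e\,E_e .$$

The saturation of large couplings is expressed by $h_e\ge-\Pi_e/2$, which holds for every $J_e$.

We use the scales

$$\nu=\min(\mu,8/3),\qquad\omega=N^{-\nu/4},\qquad\varrho=N\omega^2=N^{1-\nu/2}.$$

Fix $p\in(2,\nu)$ with $(p-1)\beta^2\|x\|_{L^p}^2<1$. Then fix a small $\gamma>0$, and finally a much smaller $\delta>0$. In powers $N^{-c}$ and $N^{C\delta}$, the constants $c,C>0$ do not depend on $\delta$, although prefactors may.

For Theorem 2 we set $\tau=N^{-\delta}$ and extract a Gaussian component by reverse heat flow [15]. For Theorem 1 we set $\tau=0$ and $y=x$, and the next lemma is not needed.

**Lemma 1** (Appendix A). *Under (S) there is a symmetric variable $y$, with density at most $2\phi$, such that $\beta^2\mathbb Ey^2=\beta^2-\tau^2+O(N^{-10})$. For an independent standard Gaussian $g$, the law of $y+\tau g/\beta$ is within $O(N^{-10})$ of that of $x$ in total variation.*

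Let $J^0_e=\beta y_e/\sqrt N$. Call $e$ *strong* if $|J^0_e|>N^{-\gamma}$, and *weak* otherwise. With independent standard Gaussians $g_e$ and an independent GOE matrix $G$, set

$$J^1_e=J^0_e+\tau N^{-1/2}g_e\mathbf 1_{\rm strong},\qquad J_e=J^1_e+\tau G_e\mathbf 1_{\rm weak}.$$

The $J_e$ are i.i.d. and can be coupled to agree with the original couplings w.h.p. We work with them from now on. For $0<u\le1$, each of $J^0,J^1,J$ satisfies

$$\mathbb P(|J|>u)\le C\omega^2u^{-3},\qquad\mathbb E J^4\mathbf 1_{|J|\le u}\le C\omega^2u. \tag{2}$$

Define

$$V=H(J^1)+\tau^2I=H_s+W+\tau^2I,\qquad K=V-\tau G .$$

Here $H_s=I+\sum_{\rm strong}h_e$ and $W=\sum_{\rm weak}h_e$, both evaluated at $J^1$. We will compare $\chi$ with $K^{-1}$.

We also need the intermediate matrices

$$U=V-aG',\qquad 0\le a\le\tau,\qquad\sigma^2=\tau^2-a^2,\qquad b^2=\beta^2-\sigma^2, \tag{3}$$

where $G'$ is GOE and independent of $V$. Let $U^w$ be the same matrix with $H_s$ replaced by $I$. Let $\rho_b$ be the semicircle law with mean $1+\beta^2$ and variance $b^2$.

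**Lemma 2** (Appendix B). *With probability $1-O(N^{-c})$, the strong bonds form a forest whose trees have at most $k$ vertices, their number is $r\le N^{1+3\gamma}\varrho$, and $\|W\|\le C$. If $\beta>\theta$, then with the same probability*

$$U,\ U^w\ \ge\ (1+\beta^2-2b-N^{-c})I .$$

*If $\tau=0$, then $\lambda_{\min}(V)$ has the limits stated in Theorem 1, under the hypotheses stated there.*

For smooth real $f$, write $[f]=\|f\|_{H^5}+\|f'\|_{L^1}$. Put $\epsilon_N=N^{\gamma-1}+N^{1-\mu/2+\gamma\mu}$.

**Lemma 3** (Appendix C).

(a) *For $U$, and likewise for $U^w$,*

$$\Big|\mathbb E\tfrac1N\operatorname{Tr}f(U)-\!\int\! f\,d\rho_b\Big|\le C[f]\epsilon_N,\qquad
\operatorname{Var}\tfrac1N\operatorname{Tr}f(U)\le C[f]^2\big(N^{-2}+\mathbb E\min(|J^1|,1)^4\big).$$

*The last bracket is $O(\omega^2)$, and is $O(N^{-4/3-c})$ if $\mu>8/3$.*

(b) *Let $M$ be a product of at most three matrices $f_l(U_l^w)$, whose Gaussian parts are linear combinations of a fixed number of independent GOE matrices. Then*

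$$\sum_i\operatorname{Var}M_{ii}\le CN^{2-\gamma}\omega^2\prod_l[f_l]^2 .$$

Apply (a) and Chebyshev's inequality to $N^{c'}$ smoothed step functions, with $c'$ small. It follows that, w.h.p., the spectral measure of $U$ is within $N^{-c}$ of $\rho_b$ in Kolmogorov distance.

For the rest of this section, $\beta>\theta$ and $\sigma$ is a fixed positive multiple of $\tau=N^{-\delta}$. Let $m_U(\zeta)=N^{-1}\operatorname{Tr}(U-\zeta)^{-1}$, and let $m_b$ be the corresponding transform of $\rho_b$. The lower edge of the free convolution of $U$ with a semicircle of variance $\sigma^2$ is

$$\mathcal E_\sigma(U)=\max_{\zeta<\lambda_{\min}(U)}\{\zeta-\sigma^2m_U(\zeta)\}.$$

Since $\zeta=1+\beta^2-b^2m_b-1/m_b$, the analogous maximum for $\rho_b$ equals $(1-\beta)^2$. It is attained at $\zeta_*=(1-\beta)^2+\sigma^2/\beta$, where

$$m_b=1/\beta,\qquad\sigma^2m_b'=1,\qquad\sigma^6m_b''=2\beta^3. \tag{4}$$

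The distance from $\zeta_*$ to the support of $\rho_b$ is $\ell=(\beta-b)^2/\beta\asymp\tau^4$.

We use the following case of the theorem of Landon and Yau [16, Theorem 2.2]. Let $U$ be deterministic with $\|U\|\le N^C$, and let $e_-$ be the lower edge of $\rho_b$. Suppose that:

- $U\ge(e_--\eta_*)I$, where $\eta_*$ is a negative power of $N$ and $\eta_*\ge N^{-2/3}$;
- $\operatorname{Im}m_U(E+i\eta)\asymp\operatorname{Im}m_b(E+i\eta)$ for $|E-e_-|\le1$ and $\eta_*\le\eta\le10$;
- $N^\varepsilon\sqrt{\eta_*}\le\sigma^2\le N^{-\varepsilon}$ for some $\varepsilon>0$.

Then $\gamma_0N^{2/3}(\mathcal E_\sigma(U)-\lambda_{\min}(U-\sigma G))\Rightarrow\mathrm{TW}_1$, where $\gamma_0^{-3}=\sigma^6m_U''/2$ at the maximizer.

Call $U$ *regular* if its spectral measure is within $N^{-c}$ of $\rho_b$ in Kolmogorov distance and $U\ge(e_--N^{-c})I$. Then $|m_U-m_b|\le CN^{-c}/\eta$, so the three conditions hold with $\eta_*=N^{-5\delta}$. Also $\gamma_0\to1/\beta$ by (4).

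The norm condition can be dropped. Capping the eigenvalues of $U$ at $N^2$ changes $U^{-1}$ by $O(N^{-2})$. The same is then true w.h.p. of $(U-\sigma G)^{-1}=(I-\sigma U^{-1}G)^{-1}U^{-1}$, and also of $\mathcal E_\sigma(U)$. Hence, for every sequence of regular $U$ and independent $G$,

$$N^{2/3}\big(\mathcal E_\sigma(U)-\lambda_{\min}(U-\sigma G)\big)\Rightarrow\beta\,\mathrm{TW}_1. \tag{5}$$

The matrices (3) are regular w.h.p. We now locate $\mathcal E_\sigma(U)$ for them. For $|\zeta-\zeta_*|\le\ell/8$, let $f_\zeta(s)$ be $(s-\zeta)^{-1}$ times a smooth cutoff that is $0$ below $\zeta_*+\ell/4$ and $1$ above $\zeta_*+\ell/2$. Then $[\partial_\zeta^nf_\zeta]\le N^{C\delta}$ for $n\le2$. Put

$$\Gamma_U(\zeta)=\zeta-\sigma^2N^{-1}\operatorname{Tr}f_\zeta(U).$$

By Lemma 3(a) and (4), $\mathbb E\Gamma_U$ has a critical point $\bar\zeta=\zeta_*+O(N^{C\delta}\epsilon_N)$, and $\Gamma_U'(\bar\zeta)=O_P(N^{C\delta}\omega)$. For regular $U$, on this interval $\Gamma_U(\zeta)=\zeta-\sigma^2m_U(\zeta)$ and $\Gamma_U''\le-1$. Since $\omega^2\le1/N$, we get

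$$\mathcal E_\sigma(U)=\Gamma_U(\bar\zeta)+o_P(N^{-2/3}). \tag{6}$$

**Proposition 4.** *Under the hypotheses of Theorem 2, its conclusions hold with $\lambda_{\min}(K)$ in place of $\lambda$.*

*Proof.* Take $U=V$ and $\sigma=\tau$, and define

$$a_N=\mathbb E\Gamma_V(\bar\zeta)=(1-\beta)^2+O(N^{C\delta}\epsilon_N).$$

The error is $o(N^{-2/3})$ when $\mu>10/3$. With $F=\operatorname{Tr}f_{\bar\zeta}(V)$, Eq. (6) gives

$$a_N-\lambda_{\min}(K)=\frac{\tau^2}{N}(F-\mathbb EF)+\big(\mathcal E_\tau(V)-\lambda_{\min}(K)\big)+o_P(N^{-2/3}).$$

The second term obeys (5) conditionally on $V$, so it is asymptotically independent of the first. For $\mu>8/3$, the first term is $o_P(N^{-2/3})$ by Lemma 3(a). For $\mu\le8/3$, Appendix D shows that the first term, divided by $\omega$, converges in law to $\mathcal N(0,v)$. ∎

## IV. Finite-size analysis of the susceptibility within the full expansion

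For a set of bonds $\mathcal G$, let $t^{\mathcal G}=\prod_{e\in\mathcal G}t_e$, let $d_i$ be its degrees, and let $\partial\mathcal G$ be its set of odd vertices. Then $\chi_{ij}=Z_{ij}/Z$, where

$$Z_{ij}=2^{-N}\sum_SS_iS_j\prod_{l<m}(1+t_{lm}S_lS_m)=\sum_{\partial\mathcal G=\{i\}\triangle\{j\}}t^{\mathcal G},\qquad Z=Z_{ii}.$$

Let $\mathcal D_i=\sum_{e\ni i}t_e\,\partial/\partial t_e$, which multiplies $t^{\mathcal G}$ by $d_i$. Put $c_e=t_e\,\partial\log Z/\partial t_e$. The following identities resum the expansion exactly.

**Lemma 5.** *With $H=H(J)$,*

$$(H\chi)_{ij}=Z^{-1}(1-\mathcal D_i)Z_{ij}, \tag{7}$$

$$H\chi H=H-2\sum_ec_eh_e+A, \tag{8}$$

*where*

$$ZA_{ii}=\sum_{\partial\mathcal G=\emptyset}d_i(d_i-3)\,t^{\mathcal G},\qquad ZA_{ij}=\sum_{\partial\mathcal G=\{i,j\}}(d_i-1)(d_j-1)\,t^{\mathcal G}\quad(i\ne j).$$

*In particular, $\chi=H^{-1}$ on a forest.*

*Proof.* Let $\mathbf Z=(Z_{ij})$, $e=\{i,l\}$ and $t=t_e$. From $(1+tS_iS_l)^{-1}=(1-tS_iS_l)/(1-t^2)$ we obtain

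$$t\,\partial_tZ_{ij}=\frac{tZ_{lj}-t^2Z_{ij}}{1-t^2}=-(h_e\mathbf Z)_{ij}.$$

Summing over $l$ gives (7). On a forest only paths contribute, so $H\chi=I$.

Now apply $1-\mathcal D_i$ to the transposed identity $(\mathbf ZH)_{ij}=(1-\mathcal D_j)Z_{ij}$. This gives

$$(H\mathbf ZH)_{ij}=(1-\mathcal D_i)(1-\mathcal D_j)Z_{ij}+\sum_{e\ni i}(\mathbf Z\dot h_e)_{ij},\qquad
\dot h_e=t\,\partial_th_e=\frac{2t^2\Pi_e-t(1+t^2)E_e}{(1-t^2)^2}.$$

The first display, with $j=i$, reads $tZ_{il}=Z(t^2+(1-t^2)c_e)$. Substituting it yields

$$(\mathbf Z\dot h_e)_{ij}=Z\big[(1-2c_e)(h_e)_{ij}-\delta_{ij}c_e\big].$$

Since $\sum_{e\ni i}c_e=\mathcal D_iZ/Z$, Eq. (8) follows. ∎

We estimate these sums by orthogonality, following Aizenman, Lebowitz and Ruelle [17]. Suppose $0\le q\le\beta_1^2/N$ with $\beta_1<1$. For fixed $n$,

$$\sum_{\mathcal G}(1+|\mathcal G|)^nq^{|\mathcal G|}\le
\begin{cases}CN^{-l},&\partial\mathcal G=\emptyset,\ \mathcal G\text{ meets }l\text{ given vertices},\\
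CN^{-1-l},&\partial\mathcal G=\{i,j\},\ l\text{ of }d_i,d_j\text{ are at least }3,\end{cases} \tag{9}$$

for $l=0,1,2$. To see this, note that the unweighted sum over even graphs is at most

$$2^{-N}\sum_Se^{q(\sum_iS_i)^2/2}\le(1-Nq)^{-1/2}.$$

Polynomial weights are absorbed by increasing $\beta_1$. An even graph meets at most $|\mathcal G|$ vertices, so permutation symmetry gives the first line. For the second line, remove a self-avoiding path from $i$ to $j$. Such paths have total weight $O(1/N)$. What remains is even, and meets each endpoint whose degree was at least $3$.

For bounded symmetric couplings, $\log Z$ converges in law to $\mathcal N(-s/2,s)$ with $s=\sum_{n\ge3}\beta^{2n}/2n$ [17]. By (9), deleting the bonds with $|x_e|>M$ changes $Z$ by at most $C\,\mathbb Ex^2\mathbf 1_{|x|>M}$ in mean square. So the same limit holds under (1), and $1/Z=O_P(1)$.

Orthogonality and (9) now give

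$$\|A-\operatorname{diag}A\|_F=O_P(N^{-1/2}),\qquad\sum_iA_{ii}=O_P(1),\qquad\mathbb E[(Zc_e)^2\mid\text{bond }e]\le Ct_e^2/N. \tag{10}$$

Bonami's inequality [18] in the signs of the $t_e$, followed by Minkowski's inequality, gives

$$\Big\|\sum_{\mathcal G} a_{\mathcal G}t^{\mathcal G}\Big\|_{L^p}^2\le\sum_{\mathcal G} a_{\mathcal G}^2\big((p-1)\|t\|_{L^p}^2\big)^{|\mathcal G|}.$$

By the choice of $p$, therefore,

$$\|ZA_{ii}\|_{L^p}\le CN^{-1/2}. \tag{11}$$

**Proposition 6.** *Under the hypotheses of Theorem 1 or Theorem 2, w.h.p.*

$$D:=\chi-K^{-1}=K^{-1}\operatorname{diag}(\mathsf d)K^{-1}+D_1+D_2,$$

*where*

$$\|\mathsf d\|_{\ell^p}=O_P(N^{1/p-1/2}),\qquad\sum_i\mathsf d_i=O_P(1),$$

$$\|D_1\|_F\le N^{-c}\sqrt\varrho,\qquad\|D_2\|_1\le N^{1-c}\omega,\qquad\|D_2\|_F\le N^{-c}.$$

*In particular, $\|D\|\le N^{-c}$ w.h.p. and $\|D\|_F=O_P(1)$.*

*Proof.* Say that a matrix is of type 0, 1 or 2 if it satisfies the bounds required of $\operatorname{diag}(\mathsf d)$, $D_1$ or $D_2$, respectively. A matrix of type 0 has Frobenius norm $O_P(1)$ and operator norm at most $N^{-c}$. Note that $N\omega=\sqrt{N\varrho}$ and $N^{-1/3}\le\varrho\le N^{-c}$.

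We first examine $K-H$. Its diagonal entries are

$$\tau^2-\tau G_{ii}-\sum_{j:\,ij\ \rm weak}(\sinh^2J_{ij}-\sinh^2J^0_{ij}).$$

Each summand has $L^p$ norm $O(1/N)$ and mean $\tau^2/N+O(N^{-2})$. By independence of the bonds and the Marcinkiewicz–Zygmund inequality, the diagonal is of type 0.

On a weak bond, $|(K-H)_e|\le C|G_e|((J_e^0)^2+G_e^2)e^{2|G_e|}$. By (2), these entries have squared Frobenius norm $O_P(\varrho N^{-\gamma})$, so they are of type 1. On a strong bond the entry is $-\tau G_e$. These entries have squared Frobenius norm $O_P(\varrho N^{3\gamma})$ and trace norm $O_P(\sqrt N\varrho N^{3\gamma})$, so they are of type 2.

By Lemma 2, $K$ is w.h.p. bounded below by a positive constant, and hence so is $H$. Set $B=H^{-1}$. By (8) and the resolvent identity,

$$D=B\Big(A+K-H-2\sum_ec_eh_e\Big)B-B(K-H)K^{-1}(K-H)B .$$

The last product has trace norm $O_P(1)$ and is of type 2. By (10) and (11), the diagonal of $A$ is of type 0 and the rest of $A$ is of type 1. It remains to treat $\sum_e c_eh_e$.

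W.h.p., all weak bonds have $|J_e|\le2N^{-\gamma}$, and $\max_i\sum_{j:\,ij\ \rm weak}t_{ij}^2\le C$ by Bernstein's inequality. Cauchy–Schwarz on the diagonal, together with (2) and (10), gives

$$\Big\|\sum_{\rm weak}c_eh_e\Big\|_F^2\le C\sum_{\rm weak}c_e^2t_e^2=O_P(\varrho N^{-\gamma}).$$

This part is of type 1.

For the strong bonds, let $\chi_s=H_s^{-1}$. By Lemma 5 this is the correlation matrix of the forest, so $\|\chi_s\|\le k$. Write

$$B=\chi_s\big(I-(H-H_s)B\big),$$

where the second factor is bounded w.h.p. On the tree containing $e$ we have $-\frac12\le h_e\le H_s+\frac k2$. Thus $\chi_sh_e\chi_s$ is bounded and supported on that tree.

The trees are disjoint and of bounded size. So the squared Frobenius norm and the trace norm of $B(\sum_{\rm strong}c_eh_e)B$ are at most, respectively,

$$C\sum_{\rm strong}c_e^2=O_P(\varrho N^{3\gamma})\qquad\text{and}\qquad C\sum_{\rm strong}|c_e|=O_P(\sqrt N\varrho N^{3\gamma}).$$

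This part is of type 2.

Finally, $\|B-K^{-1}\|_F=O_P(1)$. Replacing $B$ by $K^{-1}$ on both sides of the type 0 term therefore produces an error of type 2. ∎

**Proof of Theorem 1.** Take $\tau=0$, so that $K=V$. Proposition 6 gives $\|\chi-V^{-1}\|\to0$ in probability, and Lemma 2 gives the limits. ∎

The bound $\|D\|\le N^{-c}$ is far too weak for Theorem 2. We will write $D$ as a finite sum of matrices, each independent of one part of $G$. This step is in the spirit of decoupling for polynomial chaos [19].

Fix an integer $L\ge3/\delta$, and write $G=L^{-1/2}(G_1+\dots+G_L)$ with independent GOE summands. Take independent copies $G'_1,\dots,G_L'$. For $\mathcal I\subset\{1,\dots,L\}$, let $T_{\mathcal I}$ replace $G_j$ by $G_j'$ for every $j\in\mathcal I$.

**Lemma 7** (Appendix E). *W.h.p., $\big\|\sum_{\mathcal I}(-1)^{|\mathcal I|}T_{\mathcal I}D\big\|\le1/N$.*

**Proof of Theorem 2.** Fix a nonempty $\mathcal I$ and $j\in\mathcal I$. Put

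$$\hat D=T_{\mathcal I}D,\qquad\hat K=T_{\mathcal I}K,\qquad\sigma=\tau/\sqrt L,\qquad U=K+\sigma G_j .$$

The matrix $U$ has the form (3), and $(U,\hat D)$ is independent of $G_j$. Proposition 6 applies to $(\hat D,\hat K)$. Let $R=(U-\bar\zeta)^{-1}$, with the deterministic $\bar\zeta$ of (6). W.h.p., $\|R\|\le N^{C\delta}$.

*Step 1: a trace estimate.* We claim that w.h.p.

$$|\operatorname{Tr}\hat DR^2|\le N^{1-c+C\delta}\omega. \tag{12}$$

The parts of types 1 and 2 satisfy this by Hölder's inequality for matrices. The remaining part is $\sum_i\mathsf d_iM_{ii}$, where $M=\hat K^{-1}R^2\hat K^{-1}$.

Define $M^w$ in the same way from $\hat K^w$ and $U^w$, with smooth cutoffs in the three factors. By Lemma 2 the cutoffs are w.h.p. inactive, and then $M-M^w$ has rank $O(r)$ and norm at most $N^{C\delta}$. Its diagonal therefore has $\ell^\infty$ norm at most $N^{C\delta}$ and $\ell^1$ norm at most $rN^{C\delta}$. Hence

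$$\Big|\sum_i\mathsf d_i(M-M^w)_{ii}\Big|\le\|\mathsf d\|_{\ell^p}\,r^{1-1/p}N^{C\delta}=O_P\big(N^{1/2+C\delta}(\varrho N^{3\gamma})^{1-1/p}\big).$$

This is within the bound (12), because $1-1/p>1/2$ and $\gamma$ is small.

By exchangeability, all the $M_{ii}^w$ have the same mean $\bar m=O(N^{C\delta})$. Lemma 3(b) and Cauchy–Schwarz give

$$\sum_i\mathsf d_i(M^w_{ii}-\bar m)=O_P(N^{1-\gamma/2+C\delta}\omega).$$

Finally, $\bar m\sum_i\mathsf d_i=O_P(N^{C\delta})$. This proves (12).

*Step 2: amplification.* Set $z=\mathcal E_\tau(V)-N^\delta\omega$. For $\alpha=\pm N^{2\delta}$, put

$$\Delta=(z^{-1}I-\alpha\hat D)^{-1}-zI=\alpha z^2\hat D+\alpha^2z^3\hat D^2(I-\alpha z\hat D)^{-1}.$$

The matrix $U-\Delta$ is independent of $G_j$. It is regular w.h.p., since $\|\Delta\|\le N^{-c+C\delta}$. Expanding the resolvent to first order and using (12),

$$|m_{U-\Delta}(\bar\zeta)-m_U(\bar\zeta)|\le N^{-1+C\delta}\big(|\operatorname{Tr}\hat DR^2|+\|\hat D\|_F^2\big)=o_P(\omega).$$

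Testing the maximum that defines $\mathcal E_\sigma(U-\Delta)$ at $\bar\zeta$, and using (6), we obtain

$$\mathcal E_\sigma(U-\Delta)\ge\mathcal E_\sigma(U)-o_P(\omega).$$

Now apply (5) conditionally, to each of $U-\Delta$, $U$ and $V$. The last two applications show that $\mathcal E_\sigma(U)$ and $\mathcal E_\tau(V)$ are both within $O_P(N^{-2/3})$ of $\lambda_{\min}(K)$. The first then gives

$$\lambda_{\min}(K-\Delta)\ge\mathcal E_\tau(V)-O_P(\omega),$$

which exceeds $z$ w.h.p. Thus $K>(z^{-1}I-\alpha\hat D)^{-1}>0$. Inverting this inequality for both signs of $\alpha$ yields

$$\pm\hat D\le N^{-2\delta}(z^{-1}I-K^{-1}).$$

*Step 3: conclusion.* Sum over the nonempty $\mathcal I$ and use Lemma 7. W.h.p.,

$$\pm(\chi-K^{-1})\le2^LN^{-2\delta}(z^{-1}I-K^{-1})+N^{-1}I .$$

So $\chi$ lies between two increasing affine functions of $K^{-1}$. Comparing largest eigenvalues,

$$\Big|\frac1\lambda-\frac1{\lambda_{\min}(K)}\Big|\le2^LN^{-2\delta}\Big(\frac1z-\frac1{\lambda_{\min}(K)}\Big)+\frac1N=O_P(N^{-\delta}\omega).$$

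Proposition 4 completes the proof. ∎

## V. Finite-size fluctuations of the pseudo-critical temperature

We now keep the sample $\{x_e\}$ fixed and vary the temperature. Given a reference value $\beta$, we ask when the largest susceptibility of the sample reaches its typical value $1/a_N$ at $\beta$.

**Theorem 3.** *Assume (1) and (S). Fix $\theta<\beta_-<\beta<\beta_+<1$, and let $a_N$ be the centering of Theorem 2 at $\beta$. W.h.p., the equation $\lambda(\beta')=a_N$ has a unique solution $\beta'=\beta_N^*$ in $[\beta_-,\beta_+]$. The three limits of Theorem 2 hold with $a_N-\lambda$ replaced by $2(1-\beta)(\beta-\beta_N^*)$.*

*Proof.* Work on a slightly larger compact interval in $(\theta,1)$. We show that $\|\chi''\|$ is uniformly $O_P(1)$, where primes denote derivatives in $\beta'$. Write $\chi=B(I+Y)$, with $B=H^{-1}$ and $Y=H\chi-I$.

By (7), $ZY_{ij}=(1-\delta_{ij}-\mathcal D_i)Z_{ij}$. Each derivative of $t_e$ is bounded by $C|x_e|/\sqrt N$, and differentiated monomials remain orthogonal. So (9) bounds $Z$, $ZY$ and their first three derivatives in mean square, using the Frobenius norm for $ZY$. By Sobolev's inequality, the derivatives of order at most two are uniformly $O_P(1)$.

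Suppose $\sup|Z'|\le M$ and $\inf Z<\varepsilon$. Then $Z<2\varepsilon$ at one of $O(M/\varepsilon)$ fixed grid points. By the lognormal limit of $Z$, this has vanishing probability as $N\to\infty$ and then $\varepsilon\to0$. Hence $\sup1/Z=O_P(1)$, and $Y,Y',Y''$ are uniformly $O_P(1)$.

For $B$, use the strong and weak bonds defined at $\beta$, with $\tau=0$. The entries of $\chi_s$ are products of hyperbolic tangents along paths of bounded length, so $\chi_s$ has bounded derivatives. The matrix $W$ and its first three derivatives have bounded expected norm, by Bernstein's inequality and the comparison theorem in Appendix B. Sobolev's inequality again makes the bounds of order at most two uniform. Moreover,

$$B'=(I-BW)\chi_s'(I-WB)-BW'B .$$

Therefore $\|B'\|\le O_P(1)(1+\|B\|)^2$. By Lemma 2, $\|B\|\le C$ w.h.p. on any fixed finite grid. The differential inequality extends this to a uniform bound on $B$, and hence on $B'$ and $B''$. This proves the bound on $\chi''$.

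It follows that $\|\chi(\beta')\|+M\beta'^2$ is convex for some $M=O_P(1)$. By Theorem 1, $\|\chi(\beta')\|\to(1-\beta')^{-2}$ pointwise in probability. Convexity upgrades this to uniform convergence, on $[\beta_-,\beta_+]$, of the function and its one-sided derivatives.

Thus $\lambda'\to-2(1-\beta')$ uniformly in probability. This gives existence and uniqueness of $\beta_N^*$, and

$$a_N-\lambda(\beta)=2(1-\beta)(\beta-\beta_N^*)(1+o_P(1)).$$

Now apply Theorem 2. ∎

## VI. Discussion and conclusions

The exponent $\mu$ enters the susceptibility in two ways. First, it limits locked clusters to $k$ spins. Their contribution dominates when $\beta<1-1/k$, except possibly at integer values of $\mu/(\mu-2)$. The value $\mu=4$ is only the first step of this staircase.

Second, the number of couplings of order one is about $N^{2-\mu/2}$. Each of them lowers the collective edge by $\psi(t_e)/N$. Their fluctuations displace the edge by $N^{-\mu/4}$, which overtakes the Tracy–Widom scale at $\mu=8/3$.

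Several cases are not covered. We do not treat fluctuations in the cluster regime, the limit in that regime when $\mu/(\mu-2)$ is an integer, or fluctuations without (S).

All our results also keep $\beta<1$ fixed. In particular, $\beta_N^*$ is a level-crossing temperature, and differs from the pseudo-critical point of Ref. [1], which is defined by a minimum of $\lambda$. For $\mu>8/3$, its width is proportional to $N^{-2/3}/(1-\beta)$. Setting $1-\beta\sim N^{-1/3}$ formally gives the width $N^{-1/3}$ reported for critical level crossings by Billoire et al. [20]. This extrapolation is not proved here.

## Appendix A: Proof of Lemma 1

Put $s=\tau^2/\beta^2$ and $\phi_s=\sum_{j=0}^n(-s/2)^j\phi^{(2j)}/j!$. By (S) and Hölder's inequality, $\int(1+u^2)|\phi^{(j)}|\,du<\infty$ for every $j$. Integration by parts gives $\int\phi_s=1$ and $\int u^2\phi_s=1-s$. A telescoping sum gives

$$\partial_s\big(e^{s\partial_u^2/2}\phi_s\big)=\tfrac12e^{s\partial_u^2/2}\,\frac{(-s/2)^n}{n!}\,\phi^{(2n+2)}.$$

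Hence $\|e^{s\partial_u^2/2}\phi_s-\phi\|_{L^1}=O(s^{n+1})$.

Let $\Omega=\{|\phi_s/\phi-1|\le1/2\}$. Every $L^q(\phi)$ norm of $\phi_s/\phi-1$ is $O(s)$. So $\int_{\Omega^c}(1+u^2)|\phi_s|\,du=O(s^q)$ for every $q$. Take $n$ large, and give $y$ the density proportional to $\phi_s\mathbf 1_\Omega$. ∎

## Appendix B: Proof of Lemma 2

The strong bonds form an Erdős–Rényi graph with edge probability $O(N^{-\mu/2+\gamma\mu})$. Its expected number of cycles is $O(N^{-c})$. The same holds for trees on $k+1$ vertices, because $k+1<k\mu/2$ and $\gamma$ is small. Markov's inequality bounds $r$.

On this event, $H_s^{-1}$ is block diagonal by Lemma 5, with blocks of size at most $k$ and entries bounded by $1$. Therefore $A_0=H_s-I$ satisfies

$$A_0\ge-\theta I,\qquad\operatorname{rank}A_0\le2r .$$

Condition on the strong bonds and their values. Fill their positions in $W$ with independent weak couplings, at a cost $O(N^{-\gamma})$ in norm. By Bernstein's inequality, the diagonal of $W$ is $\beta^2-\tau^2+O(N^{-c})$. Its off-diagonal entries are independent, centered and $O(N^{-\gamma})$, with variance $(\beta^2-\tau^2+O(\epsilon_N))/N$.

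We use the following consequence of Brailovskaya and van Handel [21, Sec. 2.2.1]. Let a symmetric matrix have arbitrary mean, and independent entries whose centered parts are $O(N^{-\gamma})$ with variance $O(1/N)$. Then its extreme eigenvalues lie within $N^{-\gamma/4}$ of their expectations for the Gaussian matrix with the same mean and covariance. The exceptional probability is at most $2Ne^{-\log^2N}$.

This bounds $\|W\|$. Applying it conditionally on $G'$, and then using Gaussian concentration in $G'$, gives

$$\lambda_{\min}(U)=1+\beta^2+\mathbb E_G\lambda_{\min}(A_0-bG)+O(N^{-c}).$$

Let $\mathbf g$ be a standard Gaussian vector. For any $u>\theta$, the Sudakov–Fernique inequality and completion of a square give

$$\begin{aligned}
-\mathbb E_G\lambda_{\min}(A_0-bG)&\le\mathbb E\max_{|\mathbf v|=1}\Big\{\frac{2b\,\mathbf g\cdot\mathbf v}{\sqrt N}-\mathbf v^TA_0\mathbf v\Big\}\\
&\le u+\frac{b^2}N\operatorname{Tr}(A_0+u)^{-1}\le u+\frac{b^2}u+\frac{2rb^2}{N(u-\theta)} .
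\end{aligned}$$

If $\beta>\theta$, take $u=b$. This proves the stated bound for $U$, and taking $A_0=0$ proves it for $U^w$. If $\beta\le\theta$ and $\tau=0$, take $u$ arbitrarily close to $\theta$. This gives the asymptotic lower bound

$$1+\beta^2-\theta-\frac{\beta^2}\theta=\frac1k-\frac{\beta^2}{k-1}.$$

For the upper bounds, let $\tau=0$. Restricting $A_0-\beta G$ to $\ker A_0$ gives $\lambda_{\min}(V)\le(1-\beta)^2+o_P(1)$. This suffices for $\beta\ge\theta$.

Suppose now that $\beta<\theta$ and $k<\mu/(\mu-2)$. For fixed $M$, the bonds with $|J_e|>M$ have density of order $N^{-\mu/2}$. This exceeds the Erdős–Rényi threshold $N^{-k/(k-1)}$ for trees on $k$ vertices. So w.h.p. some strong component is a tree on $k$ vertices with all $|J_e|>M$.

After a change of signs, all correlations on this tree are at least $\tanh^kM$. Hence $A_0$ has an eigenvalue $-\theta'$, with $\theta'$ arbitrarily close to $\theta$. Restrict to the span of its eigenvector and $\ker A_0$. The result is a GOE matrix with a rank-one spike, whose lowest eigenvalue is $-\theta'-\beta^2/\theta'+o_P(1)$ when $\theta'>\beta$ [22]. Let $M\to\infty$. ∎

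## Appendix C: Proof of Lemma 3

Write $f(U)=\int\hat f(u)e^{iuU}du$ and differentiate by Duhamel's formula. Derivatives of order at most four are bounded by $C[f]$ times the operator norms of the directions. One of these norms may be replaced by a Frobenius or trace norm, to bound the derivative in that norm. Also, a perturbation of rank $n$ changes $\operatorname{Tr}f(U)$ by at most $n\|f'\|_{L^1}$.

*Variances.* Let $F$ be either $\operatorname{Tr}f(U)$ or the vector $(M_{ii})_i$. Let $\Lambda$ be $[f]$ or $\prod_l[f_l]$, respectively. As a function of its matrix arguments, $F$ satisfies $\|dF\|_{HS}^2\le CN\Lambda^2$ and $\|d^2F\|\le C\Lambda$.

Let $F^{(e)}$ be its value when all variables at position $e$ are set to zero, where diagonal positions are included. Let $w_e$ be $\min(|J_e^1|,1)$ plus the absolute values of the Gaussian entries at $e$. For the matrices $U^w$, use $J^1_e\mathbf 1_{\rm weak}$ in place of $J^1_e$.

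Write $\nabla_e$ for the derivatives in the direction of matrix entry $e$. Taylor's formula, or the rank bound when $|J^1_e|>1$, gives

$$|F-F^{(e)}|\le Cw_e|\nabla_eF^{(e)}|+C\Lambda w_e^2,\qquad|\nabla_eF^{(e)}|\le|\nabla_eF|+C\Lambda w_e. \tag{13}$$

Now $w_e$ is independent of $\nabla_eF^{(e)}$, and $\mathbb Ew_e^2\le C/N$. The Efron–Stein inequality therefore yields

$$\operatorname{Var}F\le\sum_e\mathbb E|F-F^{(e)}|^2\le C\Lambda^2\big(1+N^2\max_e\mathbb Ew_e^4\big).$$

With (2), this proves both variance bounds.

*Means.* Passing from $U$ to $U^w$ changes the expected normalized trace by at most $C[f]\,\mathbb Er/N\le C[f]\epsilon_N$.

Let $\tilde J=J^0\mathbf 1_{\rm weak}$ and $s=\mathbb E\tilde J^2$. Replace the matrices $h_e$ one at a time by $\sqrt s\,g_e'E_e+s\Pi_e$, with independent standard Gaussians $g_e'$. The expected Taylor expansions agree through third order, since odd terms vanish. The total error in the normalized trace is at most $C[f]N(\mathbb E\tilde J^4+s^2)\le C[f]\epsilon_N$.

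Moreover, $Ns=\beta^2-\tau^2+O(\epsilon_N)$, and adding the missing Gaussian diagonal costs $O([f]/N)$. We are left with a shifted GOE matrix. By rigidity [23], its expected distribution function is uniformly within $N^{\gamma-1}$ of the semicircle distribution function. ∎

## Appendix D: Computation of the Gaussian displacement

Let $\mu\le8/3$, so that $\omega=N^{-\mu/4}$ and $\beta>3/4$. Put $F=\operatorname{Tr}f_{\bar\zeta}(V)$ and $\Psi=\sum_e\psi(\tanh J_e^1)$. We show that

$$\operatorname{Var}(\tau^2F-\Psi)=o(N^2\omega^2). \tag{14}$$

Fix $e=\{i,j\}$ and $t=\tanh J_e^1$. By Efron–Stein, it suffices to show that $X=\tau^2(F-F^{(e)})-\psi(t)$ has $\mathbb EX^2=o(\omega^2)$.

Let $u=N^{-\sqrt\delta}$. On the event $|J_e^1|\le u$, Eqs. (2) and (13) give a contribution at most $N^{C\delta}(N^{-2}+\omega^2u)=o(\omega^2)$.

For the other event we need entries of resolvents. Let $f$ be a smoothly cut-off resolvent or squared resolvent, at distance of order $\ell$ below the support of $\rho_b$. Lemma 3 gives

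$$\mathbb E\Big|f(V^w)_{ii}-\int f\,d\rho_b\Big|\le N^{-c+C\delta}.$$

On the event of Lemma 2, $f(V)-f(V^w)$ has rank $O(r)$ and norm at most $N^{C\delta}$. By exchangeability, the same estimate therefore holds for $f(V)_{ii}$. Exchangeability also gives $\mathbb Ef(V)_{ij}^2\le N^{-1+C\delta}$.

These estimates pass to $V^{(e)}=V-h_e$, because $\|h_e\|\le N^{-1/4}$ with probability $1-O(N^{-1/2})$. So there is an event of probability $1-O(N^{-c})$, independent of $J_e^1$, on which $V^{(e)}$ obeys the lower bound of Lemma 2 and the following holds. For $R=(V^{(e)}-\bar\zeta)^{-1}$, the $2\times2$ blocks at $e$ of $R$ and $\tau^2R^2$ are within $N^{-c}$ of $\beta^{-1}I$ and $I$. Here we used (4).

We may also require the corresponding block at $\zeta_*+\ell/2$ to have norm less than $2$, since $m_b\le1/b<2$ there. As $h_e\ge-\Pi_e/2$, the spectrum of $V$ then lies above $\zeta_*+\ell/2$ for every $t$. So the cutoff is inactive.

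A $2\times2$ determinant calculation now gives

$$F-F^{(e)}=-\partial_\zeta\log\det(I+h_eR)=-\partial_\zeta\log\big[(1-tR_{ij})^2-t^2(R_{ii}-1)(R_{jj}-1)\big].$$

The bracket is bounded away from zero because $\beta>1/2$. Since $\partial_\zeta R=R^2$, we obtain $X=O(N^{-c})$ uniformly in $t$.

Off this event, $|X|\le N^{C\delta}$ by the rank bound. Thus the event $|J_e^1|>u$ contributes at most $C\omega^2u^{-3}N^{-c+C\delta}=o(\omega^2)$. This proves (14).

Finally, $\mathbb E(\psi(\tanh J_e^1)-\psi(\tanh J_e))^2=O(N^{-2})$. With Lemma 1 and (1), this gives

$$\operatorname{Var}\Psi\sim\frac{N^2}2\,\mathbb E\,\psi\big(\tanh(\beta x/\sqrt N)\big)^2\sim vN^2\omega^2 .$$

The summands of $\Psi$ are independent and bounded, and $N\omega\to\infty$. Lindeberg's theorem and (14) give $\tau^2(F-\mathbb EF)/(N\omega)\Rightarrow\mathcal N(0,v)$. ∎

## Appendix E: Proof of Lemma 7

Write $\nabla_{\mathcal I}=\sum_{\mathcal I'\subset\mathcal I}(-1)^{|\mathcal I'|}T_{\mathcal I'}$, and let $\nabla$ be this operator for $\mathcal I=\{1,\dots,L\}$.

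Expand $K^{-1}=(V-\tau G)^{-1}$ in a Neumann series. Every monomial of degree less than $L$ omits some $G_j$, so $\nabla$ annihilates it. Hence $\|\nabla K^{-1}\|=O_P(\tau^L)$.

For $\chi$, let $q(u)$ be the mean product of two copies of $t_e$ that share the same weak or strong label and the same $J_e^1$, and whose entries $G_e$ have correlation $u\in[0,1]$. Then $0\le q(u)\le\mathbb Et^2$. Gaussian differentiation gives $|q^{(n)}|\le C(\tau^2/N)^n$ for $n\ge1$.

Let $\Phi(q)=\sum q^{|\mathcal G|}$, summed over the graphs appearing in $Z_{ij}$. By (9) and Cauchy's estimate, $|\Phi^{(n)}|\le CN^n$ on $[0,\mathbb Et^2]$. By orthogonality,

$$\mathbb E(\nabla_{\mathcal I}Z_{ij})^2=2^{|\mathcal I|}\sum_{\mathcal I'\subset\mathcal I}(-1)^{|\mathcal I'|}\,\Phi\big(q(1-|\mathcal I'|/L)\big)\le C\tau^{2|\mathcal I|}.$$

The inequality holds because the sum is a finite difference of order $|\mathcal I|$ of $\Phi\circ q$.

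Interpolate the values $T_{\mathcal I}\mathbf Z$ and $T_{\mathcal I}Z$ multilinearly on $[0,1]^L$. The interpolated denominator is at least the smallest of its $2^L$ corner values, so its reciprocal is uniformly $O_P(1)$. Mixed derivatives in the directions $\mathcal I$ are, up to sign, convex combinations of corner differences. They are therefore $O_P(\tau^{|\mathcal I|})$ for $Z$, and $O_P(N\tau^{|\mathcal I|})$ in Frobenius norm for $\mathbf Z$.

Integrating the full mixed derivative of the quotient over the cube gives $\|\nabla\chi\|_F=O_P(N\tau^L)$. Since $\tau^L\le N^{-3}$, the lemma follows. ∎
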